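# APPROXIMATION OF ZEROS OF SMOOTH PSEUDO-MONOTONE OPERATORS AT THE OPTIMAL RATE

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we show that the $O(1/\varepsilon)$ complexity known for monotone equations can be attained for every pseudo-monotone operator $F$ on a Hilbert space that has a zero and a Lipschitz continuous derivative. Our algorithm finds a point with $\|F(x)\|\le\varepsilon$ from $O(1/\varepsilon)$ values of $F$, and this order is optimal for deterministic methods. It evaluates no derivative and needs no constant of the problem. For a Hölder continuous derivative of exponent $\nu$, it uses $O(\varepsilon^{-2/(1+\nu)})$ values. Unless it stops at a zero, it converges strongly to the zero nearest to the starting point, without coercivity or weak continuity.

**Keywords.** Extragradient method; Halpern's regularization; Oracle complexity; Pseudo-monotone operator; Strong convergence.

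**2020 Mathematics Subject Classification.** 47J25, 47H05, 65K15, 90C60.

## 1. Introduction

Pseudo-monotone operators, introduced by Karamardian [10], include the gradients of pseudo-convex functions and the products of monotone operators with positive functions. Djafari Rouhani and Mohebbi [7] approximated their zeros by combining the reflected gradient method of Malitsky [15] with Halpern's regularization. Their method does not use the Lipschitz constant, and it converges strongly when the operator is Lipschitz continuous, coercive and satisfies one of four conditions of weak continuity type. They gave no rate of convergence.

For monotone Lipschitz operators, Halpern's regularization also accelerates. A point with $\|F(x)\|\le\varepsilon$ can be found with $O(1/\varepsilon)$ evaluations of $F$. This was proved by Diakonikolas [6] up to a logarithm, and by Yoon and Ryu [19], who also showed that the order is optimal. The result has been extended to comonotone operators [13] and to higher-order methods for monotone inclusions [9].

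For pseudo-monotone Lipschitz operators, the extragradient method has the bound $O(\varepsilon^{-2})$ (see [5]). If the derivative is Lipschitz continuous, the method of Lin and Jordan [14] needs $O(1/\varepsilon)$ iterations, even under the weaker Minty condition. However, each iteration uses the Jacobian and solves a Newton-type subproblem. Inexact Jacobians are studied in [1]. For methods that use only values of $F$, we know of no published dimension-free bound better than $O(\varepsilon^{-2})$ for this class, however smooth $F$ is.

In this paper, we obtain the order $1/\varepsilon$ from values of $F$ alone. Let $F$ be pseudo-monotone on the whole space, with a zero and with a $K$-Lipschitz derivative. Let $x^*$ be the zero nearest to the starting point $u$, and let $\Delta_0>0$ be an arbitrary initial radius. Our algorithm reaches $\|F(x)\|\le\varepsilon$ after
$$O\Big(\frac{\|F'(x^*)\|D+KD^2}{\varepsilon}+1+\log\frac D{\Delta_0}\Big),\qquad D=\max\{\|u-x^*\|,\Delta_0\},$$
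evaluations. Unless it stops at a zero, it converges strongly to $x^*$.

The main new tool is Lemma 4.1. It shows that a smooth pseudo-monotone operator is almost monotone on a ball whose radius is proportional to $\|F'\|$. Hence, wherever a large derivative forces short steps, there is a correspondingly large region in which acceleration is possible. The lemma is a quantitative form of the fact that an affine map which is pseudo-monotone on the whole space is monotone (see [11]), and it is similar in spirit to Glaeser's inequality [8].

The algorithm is assembled from known devices: the extragradient step [12], the recursive regularization of Allen-Zhu [2] (used for saddle point problems in [4]), separation by an inexact proximal point [17], and the shrinking projection [18]. In nonconvex minimization, the use of extra smoothness to speed up a first-order method appears in [3].

Section 2 fixes the notation. In Section 3, we state the algorithm and prove its strong convergence. Section 4 contains the rate, and Section 5 gives the lower bound and some examples.

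## 2. Preliminaries

Throughout, $H$ is a real Hilbert space, $B(x,r)$ is the closed ball, and $P_C$ is the metric projection onto a nonempty closed convex set $C$. We write $a\lesssim b$ if $a\le cb$ for an absolute constant $c$. An operator $F:H\to H$ is *pseudo-monotone* if
$$\langle F(x),y-x\rangle\ge0\ \Longrightarrow\ \langle F(y),y-x\rangle\ge0,\qquad\forall\,x,y\in H.$$
If $F$ is also continuous, it is well known that
$$F^{-1}(0)=\{x:\ \langle F(p),x-p\rangle\le0\ \ \forall\,p\in H\},\tag{2.1}$$
so this set is closed and convex. We also recall that
$$\|x-P_Cu\|^2\le\|x-u\|^2-\|P_Cu-u\|^2,\qquad\forall\,x\in C.\tag{2.2}$$

Let $K>0$ and $0<\nu\le1$. We call $F$ *$(K,\nu)$-smooth* on a ball if it is Fréchet differentiable there and $\|F'(x)-F'(y)\|\le K\|x-y\|^\nu$. On such a ball,
$$\|F(y)-F(x)-F'(x)(y-x)\|\le K\|y-x\|^{1+\nu}.\tag{2.3}$$

The following lemma is a standard form of Brouwer's fixed point theorem.

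**Lemma 2.1.** *Let $\dim H<\infty$, and let $G:B(y,s)\to H$ be continuous. If $\langle G(w),w-y\rangle\ge0$ whenever $\|w-y\|=s$, then $G$ has a zero in $B(y,s)$.*

## 3. Strong Convergence

In Sections 3 and 4, unless stated otherwise, $F:H\to H$ is pseudo-monotone and Lipschitz continuous on bounded sets, and $F^{-1}(0)\ne\emptyset$. We fix $u\in H$ and put $x^*=P_{F^{-1}(0)}u$ and $R=\|u-x^*\|$.

The following procedure tries to solve $F(x)+\mu(x-z)=0$ in $B(z,\Delta)$.

**Procedure $\mathcal P(z,\Delta,\mu)$.** Put $x_0=a_0=z$. Stage $j=0,1,\dots$ uses
$$\mu_j=4^j\mu,\qquad G_j(x)=F(x)+\mu_j(x-a_j).$$
It starts with $x=x_j$ and $\lambda=1/(4\mu_j)$, and repeats the following trial. Compute $w=x-\lambda G_j(x)$, and *accept* the trial if
$$\|w-x\|\le\Delta\quad\text{and}\quad\|G_j(w)-G_j(x)\|\le\tfrac12\|G_j(x)\|.\tag{3.1}$$
Here $F(w)$ is evaluated only if the first inequality holds.

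- If the trial is rejected, halve $\lambda$.
- If it is accepted and it is the first trial of a stage $j\ge1$, return $x_j$.
- Otherwise, replace $x$ by $x^+=x-\lambda G_j(w)$. If $\|x^+-z\|>\Delta$, *abort* and return $z$.

The stage ends as soon as its accepted values of $\lambda$ sum to at least $30/\mu_j$. Then put $x_{j+1}=x$ and $a_{j+1}=(a_j+3x_{j+1})/4$, so that
$$G_{j+1}(w)=G_j(w)+3\mu_j(w-x_{j+1}).\tag{3.2}$$

**Algorithm 1.**

1. *Initialization.* Choose $\Delta_0>0$, and put $z_0=u$ and $C_0=H$.

2. *Candidates.* In iteration $k$, evaluate $F(z_k)$, and let $\varepsilon_k$ be the least value of $\|F\|$ observed up to this moment. The first candidate is $z_k-\Delta_kF(z_k)/\|F(z_k)\|$. The next candidates are the outputs of $\mathcal P(z_k,\Delta_k,\mu)$ for
$$\mu=2^{4-i}\|F(z_k)\|/\Delta_k,\quad i=0,1,\dots,\quad\text{as long as }\mu\Delta_k\ge\varepsilon_k.$$
Generate them in this order until a candidate $p$ satisfies
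$$\langle F(p),z_k-p\rangle\ge\tfrac1{20}\Delta_k\|F(p)\|.\tag{3.3}$$

3. *Update.* If such a $p$ is found, the iteration is *successful*, and we put
$$C_{k+1}=\{x\in C_k:\langle F(p),x-p\rangle\le0\},\qquad\Delta_{k+1}=2\Delta_k.$$
Otherwise, put $C_{k+1}=C_k$ and $\Delta_{k+1}=\Delta_k/2$. In both cases, put $z_{k+1}=P_{C_{k+1}}u$.

The algorithm stops if an evaluation gives the value $0$. In that case, the estimates below apply to the iterations performed, with the last one counted as unsuccessful. By (2.1), each $C_k$ contains $F^{-1}(0)$, so the projections are well defined. They require no evaluation of $F$.

**Lemma 3.1.** *Let $\Lambda$ be a Lipschitz constant of $F$ on $B(z_k,2\Delta_k)$. Iteration $k$ evaluates $F$ only in this ball, and the number of evaluations is $\lesssim1+\Lambda\Delta_k/\varepsilon_k$. If the first candidate fails (3.3), then $\|F(z_k)\|<2\Lambda\Delta_k$.*

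*Proof.* We omit the index $k$. The location of the evaluations is clear from the construction. If $\|F(z)\|\ge2\Lambda\Delta$, the first candidate satisfies $\|F(p)-F(z)\|\le\|F(z)\|/2$. Then
$$\langle F(p),z-p\rangle\ge\tfrac12\Delta\|F(z)\|\ge\tfrac13\Delta\|F(p)\|,$$
so (3.3) holds.

Now suppose that $\|F(z)\|<2\Lambda\Delta$. Every call of $\mathcal P$ then has $\mu\le32\Lambda$. The points $x$ and $a_j$ lie in $B(z,\Delta)$, so $\|G_j(x)\|\le(3\Lambda+2\mu_j)\Delta$. Hence a trial is accepted whenever $\lambda(3\Lambda+2\mu_j)\le1$.

In particular, the call returns no later than the first trial of the first stage $j\ge1$ with $\mu_j\ge3\Lambda/2$. Every earlier stage has $\mu_j\le32\Lambda$ and $\lambda\ge1/(6\Lambda+4\mu_j)$, so it makes $\lesssim\Lambda/\mu_j$ trials. A call therefore uses $\lesssim\Lambda/\mu$ evaluations. Summing over the geometric sequence of values $\mu\ge\varepsilon/\Delta$ gives the result. □

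For $m\ge0$, define
$$D_m=\max\big\{\Delta_m,\ (R^2-\|z_m-u\|^2)^{1/2}\big\}.$$
In particular, $D_0=\max\{\Delta_0,R\}$.

**Lemma 3.2.** *For $l\ge k\ge m$, we have*
$$\|z_l-z_k\|^2\le\|z_l-u\|^2-\|z_k-u\|^2,\qquad\|z_k-x^*\|\le D_m.\tag{3.4}$$
*Moreover, $\sum_{k\ge m}\Delta_k^2\le(45D_m)^2$.*

*Proof.* Since $z_l,x^*\in C_k$, inequality (2.2) gives (3.4) and $\|z_k-u\|\le R$. In a successful iteration, (3.3) gives $\|z_{k+1}-z_k\|\ge\Delta_k/20$. Thus the sum of $\Delta_k^2$ over the successful $k\ge m$ is at most $400D_m^2$.

The difference $\Delta_{k+1}^2-\Delta_k^2$ equals $3\Delta_k^2$ in a successful iteration and $-\frac34\Delta_k^2$ otherwise. By telescoping, the sum of $\Delta_k^2$ over the unsuccessful $k\ge m$ is at most $\frac43\Delta_m^2+1600D_m^2$. □

**Theorem 3.3.** *Suppose that $F$ is pseudo-monotone, is Lipschitz continuous on bounded sets, and has a zero. If Algorithm 1 does not stop, then $D_m\to0$, and the sequence of all points at which $F$ is evaluated converges strongly to $P_{F^{-1}(0)}u$.*

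*Proof.* By (3.4), $\{z_k\}$ is a Cauchy sequence, and its limit $z$ satisfies $\|z-u\|\le R$. By Lemma 3.2, $\Delta_k\to0$, so infinitely many iterations are unsuccessful. Along these iterations, Lemma 3.1 gives $F(z_k)\to0$. Hence $F(z)=0$, and therefore $z=x^*$. Both assertions follow, since iteration $k$ evaluates $F$ only in $B(z_k,2\Delta_k)$. □

## 4. Rate of Convergence

On a ball where $F$ is $(K,\nu)$-smooth, define for $E>0$
$$\rho(E)=(E/K)^{1/(1+\nu)},\qquad r(x,E)=\rho(E)+\frac{\rho(E)^2}{E}\|F'(x)\|.$$
Both functions are nondecreasing in $E$. Writing $\rho=\rho(E)$, we have
$$\frac{\rho^2}{E}Kt^\nu=\rho^{1-\nu}t^\nu\le\rho+t\quad(t\ge0),\qquad\text{and hence}\qquad r(x,E)\le2r(y,E)+\|x-y\|.\tag{4.1}$$

The next lemma is the key estimate. Pseudo-monotonicity gives the monotonicity inequality on every chord that is orthogonal to $F$ at its initial point. We reach such a chord by translating and tilting a given one.

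**Lemma 4.1.** *Let $y,w\in H$, $s=\|w-y\|>0$, $E>0$ and $M\ge128$. Suppose that $F$ is pseudo-monotone, and $(K,\nu)$-smooth on $B(y,5Ms)$. If $\|F(y)\|\le E$ and $M^3s\le r(y,E)$, then*
$$\langle F(w)-F(y),w-y\rangle\ge-2^{14}Es/M.$$
*The existence of a zero is not needed here.*

*Proof.* After dividing the variable by $\rho(E)$ and the operator by $E$, we may assume that $E=K=1$. Put
$$q=1+\|F'(y)\|,\qquad h=w-y,\qquad\Phi_0=\langle F(w)-F(y),h\rangle.$$
Then $M^3s\le q$, and $\|F'\|\le2q$ on the segment $[y,w]$. If $qsM\le128$, then $\Phi_0\ge-2qs^2\ge-256s/M$. We may therefore assume that $qsM>128$ and $\Phi_0<0$. Since $q^2\ge qsM^3>128M^2$, we get
$$q>M,\qquad s^\nu\le\max\{1,s\}\le q/M.$$

Choose unit vectors $v,e$ such that $F'(y)v=\sigma e$ with $\sigma\ge q/2$. Put
$$b=\langle e,h\rangle,\qquad\Gamma=\max\{128s,\,16qMb^2\},\qquad d_0=\Big(\frac{\Gamma}{qM}\Big)^{1/2},\qquad t_0=Md_0.$$
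Then $4|b|\le d_0\le4s$ and $qt_0d_0=\Gamma$. Also $t_0^2=M\Gamma/q\le\Gamma/(sM^2)$ and $\Gamma/s\ge1$, so
$$s\,t_0^{1+\nu}\le\Gamma/M.\tag{4.2}$$

For $|t|\le t_0$ and $|d|\le d_0$, define
$$g(t,d)=\langle F(y+tv),h+de\rangle,\qquad\Phi(t,d)=\langle F(w+tv+de)-F(y+tv),h+de\rangle.$$
All points involved lie in $B(y,5Ms)$, and $\|h+de\|\le5s$. By pseudo-monotonicity,
$$g(t,d)=0\ \Longrightarrow\ \Phi(t,d)\ge0.\tag{4.3}$$

We first expand $g$ and $\Phi$. Let $0\le\theta\le1$, $|t|\le\theta t_0$ and $|d|\le\theta d_0$. By (2.3), (4.2) and $\|F(y)\|\le1$,
$$|g(t,d)-\sigma t(b+d)|\le5s+5\theta\Gamma/M.\tag{4.4}$$
Expanding $F$ at $w$ and at $y$, we find numbers $\alpha,\beta$, independent of $t$ and $d$, such that
$$\Phi(t,d)=\Phi_0+\alpha t+\beta d+td\langle(F'(w)-F'(y))v,e\rangle+d^2\langle F'(w)e,e\rangle+\langle\xi,h+de\rangle,$$
where $\|\xi\|\le(2\theta t_0)^{1+\nu}+(\theta t_0)^{1+\nu}\le5\theta t_0^{1+\nu}$. The last three terms are at most $\theta\Gamma/M$, $2\theta\Gamma/M$ and $25\theta\Gamma/M$, respectively. Hence
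$$\Phi(t,d)\le\Phi_0+\alpha t+\beta d+28\theta\Gamma/M.\tag{4.5}$$

Since $\Phi_0<0$, (4.3) gives $g(0,0)\ne0$. Let $\omega=-\operatorname{sign}g(0,0)$. If $g(t,d)$ has the sign $\omega$, then $g(\tau t,\tau d)=0$ for some $\tau\in(0,1)$. Apply (4.3) and (4.5) at that point, with $\tau\theta$ in place of $\theta$, and divide by $\tau$. This gives
$$\operatorname{sign}g(t,d)=\omega\ \Longrightarrow\ |\Phi_0|\le\alpha t+\beta d+28\theta\Gamma/M.\tag{4.6}$$

Consider the four points $\pm(t_0,\omega d_0)$ and $\pm(t_0,\omega d_0/2)$. At each of them, $\omega\sigma t(b+d)\ge\Gamma/8$, while the right side of (4.4) is at most $10\Gamma/128$. So (4.6) applies to all four with $\theta=1$, and yields
$$|\Phi_0|+|\alpha t_0+\omega\beta d_0|\le28\Gamma/M,\qquad|\alpha t_0+\tfrac12\omega\beta d_0|\le28\Gamma/M.$$
If $\Gamma=128s$, the first inequality proves the lemma.

Otherwise $d_0=4|b|$. The two inequalities give $|\alpha|t_0\le84\Gamma/M$. Take $\theta=128s/\Gamma$ and $d=0$, and choose $t$ with $|t|=\theta t_0$ and $\operatorname{sign}(tb)=\omega$. Then $\omega\sigma tb\ge\theta\Gamma/8=16s$, while the right side of (4.4) is at most $10s$. Thus (4.6) applies again, and
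$$|\Phi_0|\le(84+28)\theta\Gamma/M\le2^{14}s/M.\qquad\square$$

We next show that an inequality of this kind is enough for $\mathcal P$ to work.

**Lemma 4.2.** *Let $\dim H<\infty$, and let $F:H\to H$ be any continuous operator such that*
$$\langle F(w)-F(y),w-y\rangle\ge-2^{-10}\|w-y\|^{4/3}\quad\text{if }\|y\|\le1,\ \|F(y)\|\le1,\ \|w\|\le2.\tag{4.7}$$
*Suppose that $F(y_0)+y_0=0$ and $\|y_0\|\le1/4$. Then $\mathcal P(0,1,1)$ does not abort, and any point $x$ that it returns satisfies*
$$\|x-y_0\|\le2^{-11},\qquad\|F(x)+x\|\le2^{-6}.$$

*Proof.* Put $\kappa=2^{-12}$ and $\eta_j=\kappa8^{-j}$. We show by induction that, at the start of stage $j$, there are zeros $y_0,\dots,y_j$ of $G_0,\dots,G_j$ with
$$\|x_{i+1}-y_i\|\le\eta_i,\qquad\|y_{i+1}-y_i\|\le\eta_i\qquad(i<j).\tag{4.8}$$

Assume (4.8). Let $p=y_j$, or let $p=x_j$ with $j\ge1$. For $i<j$, we have $\|p-y_i\|\le\frac87\eta_i$ and $\|p-x_{i+1}\|\le\frac{15}7\eta_i$. By (3.2),
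$$\|p-y_0\|\le2\kappa,\qquad\|G_j(p)-G_0(p)\|\le\sum_{i<j}3\cdot4^i\cdot\tfrac{15}7\eta_i\le13\kappa.\tag{4.9}$$
In particular, $\|y_j\|\le1/3$ and $\|F(y_j)\|\le1$, so (4.7) applies at $y_j$. For $s\ge\eta_j/2$, we have $2^{-10}s^{4/3}\le\mu_js^2/2$. Consequently,
$$\langle G_j(w),w-y_j\rangle\ge\frac{\mu_j}2\Big(\|w-y_j\|^2-\frac{\eta_j^2}4\Big)\qquad(\|w\|\le2).\tag{4.10}$$

For an accepted trial, expanding the square and using (3.1) gives
$$\begin{aligned}\|x^+-y_j\|^2&=\|x-y_j\|^2-2\lambda\langle G_j(w),w-y_j\rangle-\|x-w\|^2+\lambda^2\|G_j(w)-G_j(x)\|^2\\&\le\|x-y_j\|^2-2\lambda\langle G_j(w),w-y_j\rangle-\tfrac34\|x-w\|^2.\end{aligned}$$
Now use (4.10), the bound $\lambda\mu_j\le1/4$, and $\|w-y_j\|^2\ge\frac12\|x-y_j\|^2-\|x-w\|^2$. We obtain
$$\|x^+-y_j\|^2-\frac{\eta_j^2}2\le\Big(1-\frac{\lambda\mu_j}2\Big)\Big(\|x-y_j\|^2-\frac{\eta_j^2}2\Big)-\frac12\|x-w\|^2.\tag{4.11}$$

At the start of a stage, $\|x_0-y_0\|\le1/4=2^{10}\eta_0$, and $\|x_j-y_j\|\le16\eta_j$ for $j\ge1$. By (4.11), all points $x^+$ of the stage lie within $1/4$ of $y_j$, so the procedure does not abort. If the stage is completed, then
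$$\|x_{j+1}-y_j\|^2\le\tfrac12\eta_j^2+2^{20}\exp(-15)\,\eta_j^2\le\eta_j^2.$$
By (3.2) and (4.10), it follows that $\langle G_{j+1}(w),w-y_j\rangle\ge0$ whenever $\|w-y_j\|=\eta_j$. Lemma 2.1 provides $y_{j+1}$, which completes the induction.

Finally, suppose that $x_j$ is returned. Then $j\ge1$, and (4.11) holds with $x=x_j$ and $\lambda=1/(4\mu_j)$. It gives
$$\|x_j-w\|^2\le2\|x_j-y_j\|^2+\eta_j^2\le(23\eta_j)^2.$$
Therefore $\|G_j(x_j)\|=4\mu_j\|x_j-w\|\le46\kappa$, and (4.9) gives both assertions. □

**Lemma 4.3.** *Let $c=2^{-75}$. Suppose that $F$ is $(K,\nu)$-smooth on $B(z_k,2^{28}\Delta_k)$ and that $\Delta_k\le c\,r(z_k,\varepsilon_k)$. If iteration $k$ is unsuccessful, then $\varepsilon_{k+1}\le\varepsilon_k/2$.*

*Proof.* Write $z=z_k$ and $\Delta=\Delta_k$. We first reduce to finite dimension. Choose a unit vector $v$ with $\|F'(z)v\|\ge\|F'(z)\|/2$. Let $V$ be spanned by $z$, $v$, $F'(z)v$ and the finitely many values of $F$ computed in iteration $k$. The operator $P_VF|_V$ is pseudo-monotone, has the same smoothness, and produces the same trials, candidates and values. Its derivative at $z$ has norm at least $\|F'(z)\|/2$. Replacing $F$ by this operator, we may assume that $\dim H<\infty$ and $\Delta\le2c\,r(z,\varepsilon_k)$. No zero of $F$ is used below.

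By (4.1), we have $r(y,\varepsilon_k)\ge r(z,\varepsilon_k)/4\ge2^{72}\Delta$ for $y\in B(z,\Delta)$. Let $\mu$ be a value used in the iteration, so that $\mu\Delta\ge\varepsilon_k$. Take $y\in B(z,\Delta)$ with $\|F(y)\|\le\mu\Delta$, and take $w\in B(z,2\Delta)$ with $s=\|w-y\|>0$. We apply Lemma 4.1 with
$$E=\mu\Delta,\qquad M=2^{24}(\Delta/s)^{1/3}.$$
Its hypotheses hold because $s\le3\Delta$, $M^3s=2^{72}\Delta$ and $\Delta+5Ms\le2^{28}\Delta$. It gives
$$\langle F(w)-F(y),w-y\rangle\ge-2^{-10}\mu\Delta^{2/3}s^{4/3}.\tag{4.12}$$
Hence the operator $F_\mu(x)=F(z+\Delta x)/(\mu\Delta)$ satisfies (4.7). This change of variables turns $\mathcal P(z,\Delta,\mu)$ into $\mathcal P(0,1,1)$ for $F_\mu$.

We claim that, for every $\mu$ used, $F_\mu+I$ has a zero of norm less than $1/16$. We argue by induction over the successive values of $\mu$. There is a point $y$ with
$$\|y\|\le1/16,\qquad\|F_\mu(y)+y\|\le1/16.$$
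Indeed, for the first value of $\mu$ we take $y=0$. For a later value, we take the zero obtained for $2\mu$, which satisfies $F_\mu(y)+y=-y$. For $\|w-y\|=1/8$, inequality (4.7) gives
$$\langle F_\mu(w)+w,w-y\rangle\ge2^{-6}-2^{-7}-2^{-14}>0.$$
By Lemma 2.1, $F_\mu+I$ has a zero $y_0$ with $\|y_0\|\le1/4$. Let $x$ be the output of $\mathcal P(0,1,1)$. If $\|y_0\|\ge1/16$, then Lemma 4.2 gives
$$\frac{\langle F_\mu(x),-x\rangle}{\|F_\mu(x)\|}=\frac{\|F_\mu(x)\|^2+\|x\|^2-\|F_\mu(x)+x\|^2}{2\|F_\mu(x)\|}\ge\big((2^{-4}-2^{-11})^2-2^{-12}\big)^{1/2}>\frac1{20}.$$
This is (3.3), contrary to the assumption that the iteration is unsuccessful. The claim is proved.

By the claim and Lemma 4.2, every output satisfies $\|F_\mu(x)\|\le2^{-4}+2^{-11}+2^{-6}<1/4$. The last value of $\mu$ satisfies $\mu\Delta<2\varepsilon_k$. Thus the last candidate $p$ has $\|F(p)\|\le\varepsilon_k/2$. □

We can now prove the main result. The case $m=0$ bounds the whole run.

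**Theorem 4.4.** *Suppose that $F:H\to H$ is pseudo-monotone, is Lipschitz continuous on bounded sets, and has a zero. Let $m\ge0$ and $D=D_m$, and suppose that $F$ is $(K,\nu)$-smooth on $B(x^*,2^{34}D)$. Then, for every $\varepsilon>0$, Algorithm 1 has observed a value with $\|F(x)\|\le\varepsilon$ after*
$$\lesssim\ 1+\log\frac D{\Delta_m}+\frac{\|F'(x^*)\|D}{\varepsilon}+D^2\Big(\frac K\varepsilon\Big)^{2/(1+\nu)}\tag{4.13}$$
*evaluations, counted from the start of iteration $m$.*

*Proof.* Put
$$\rho=\rho(\varepsilon),\qquad Q=1+\frac{\|F'(x^*)\|D}{\varepsilon}+\frac{D^2}{\rho^2}.$$
It suffices to show that iterations $m,\dots,n$ use $\lesssim Q+\log(D/\Delta_m)$ evaluations whenever $\varepsilon_n>\varepsilon$.

By Lemma 3.2, $\Delta_k\le45D$ and $B(z_k,2^{28}\Delta_k)\subset B(x^*,2^{34}D)$ for $k\ge m$. Let $\Lambda_k$ be the supremum of $\|F'\|$ on $B(z_k,2\Delta_k)$. By (4.1),
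$$\Lambda_k\le\frac{\varepsilon}{\rho^2}\big(r(z_k,\varepsilon)+2\Delta_k\big).\tag{4.14}$$
Also $\Lambda_k\le\Lambda:=\|F'(x^*)\|+K(91D)^\nu$. Since $KD^{1+\nu}/\varepsilon=(D/\rho)^{1+\nu}\le Q$, we have $\Lambda D/\varepsilon\lesssim Q$.

Split $m,\dots,n$ into consecutive blocks by cutting after each unsuccessful iteration. Within a block, the radii double. So a block with last index $l$ satisfies $\sum_k\Delta_k\le2\Delta_l$. Call $\sum_k\Lambda_k\Delta_k/\varepsilon_k$ the weight of the block. By Lemma 3.1, we must bound the total weight and the number of iterations. We distinguish two kinds of blocks.

(i) *Blocks with $\Delta_l>c\,r(z_l,\varepsilon)$.* Let $i$ be the first index of the block, and put $\delta=(\|z_l-u\|^2-\|z_i-u\|^2)^{1/2}$. By (3.4) and (4.1), every $k$ in the block satisfies
$$r(z_k,\varepsilon)\le2r(z_l,\varepsilon)+\delta\lesssim\Delta_l+\delta.$$
By (4.14), the weight is $\lesssim(\Delta_l^2+\delta^2)/\rho^2$. The numbers $\delta^2$ of the different blocks sum to at most $D^2$. Lemma 3.2 now shows that these blocks have total weight $\lesssim D^2/\rho^2$. Their number is also $\lesssim D^2/\rho^2$, because $\Delta_l>c\rho$.

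(ii) *Blocks with $\Delta_l\le c\,r(z_l,\varepsilon)$.* If $l<n$, iteration $l$ is unsuccessful. Since $r(z_l,\varepsilon)\le r(z_l,\varepsilon_l)$, Lemma 4.3 gives $\varepsilon_{l+1}\le\varepsilon_l/2$. Thus $\varepsilon_l$ decreases by a factor of at least $2$ from one such block to the next, and it stays above $\varepsilon$. Each weight is $\lesssim\Lambda D/\varepsilon_l$, so the total weight is $\lesssim\Lambda D/\varepsilon\lesssim Q$. Since $\varepsilon_m\le\|F(z_m)\|\le\Lambda D$, the number of these blocks is at most $1+\log_2(\Lambda D/\varepsilon)\lesssim Q$.

It follows that there are $\lesssim Q$ unsuccessful iterations. Among iterations $m,\dots,n-1$, the number of successful ones minus the number of unsuccessful ones is $\log_2(\Delta_n/\Delta_m)\le\log_2(45D/\Delta_m)$. This bounds the number of iterations and completes the proof. □

For the asymptotic rate, smoothness is needed only near the limit.

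**Corollary 4.5.** *Suppose that $F:H\to H$ is pseudo-monotone, is Lipschitz continuous on bounded sets, and has a zero. Suppose that $F$ has a Lipschitz continuous derivative in some neighborhood of $x^*$. Let $\hat x_N$ minimize $\|F\|$ among the first $N$ points evaluated. Then either Algorithm 1 stops at a zero, or*
$$\hat x_N\to x^*\quad\text{strongly},\qquad\|F(\hat x_N)\|=o(1/N).$$

*Proof.* Assume that the algorithm does not stop. By Theorem 3.3, the evaluated points tend to $x^*$. Their residuals are positive and tend to $0$, so the index of $\hat x_N$ tends to infinity. Hence $\hat x_N\to x^*$.

Let $N(\varepsilon)$ be the first $N$ with $\|F(\hat x_N)\|\le\varepsilon$. Since $D_m\to0$, Theorem 4.4 applies with $\nu=1$ and a fixed $K$ for all large $m$. It gives
$$\limsup_{\varepsilon\to0}\varepsilon N(\varepsilon)\lesssim\|F'(x^*)\|D_m+KD_m^2.$$
Letting $m\to\infty$, we obtain $N(\varepsilon)=o(1/\varepsilon)$, which gives the stated rate. □

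**Remark 4.6.** If $F$ is monotone and $L$-Lipschitz, then (4.12) holds without smoothness and for every radius. All blocks can then be treated as in (ii), with $\Lambda=L$. So the same algorithm uses $\lesssim1+\log(D_0/\Delta_0)+LD_0/\varepsilon$ evaluations.

**Remark 4.7.** The earlier half-spaces are stored only to obtain strong convergence. Suppose that, after a successful iteration, we simply project $z_k$ onto the new half-space, and otherwise leave $z_k$ unchanged. A successful step then has length between $\Delta_k/20$ and $\Delta_k$, and $\|z_k-x^*\|^2$ decreases by at least the square of this length. Therefore $\|z_k-x^*\|\le D_0$, $\sum_k\Delta_k^2\le(45D_0)^2$, and $\|z_k-z_l\|\le\Delta_l$ within a block. The proof of Theorem 4.4 for $m=0$ goes through with $\delta=\Delta_l$. This variant stores a fixed number of vectors and performs $O(1)$ vector operations per trial.

## 5. Examples

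The first example shows that the order $1/\varepsilon$ cannot be improved uniformly over the class, even for affine operators. This lower bound is known [16, 19], and we include the short argument.

**Example 5.1.** Let $\dim H=\infty$, $u=0$, $N\ge2$ and $L,R>0$. Given orthonormal vectors $e_1,\dots,e_N$, write $\xi_i=\langle x,e_i\rangle$ and put
$$F(x)=\frac L2\Big[\Big(\xi_1+\xi_N-\frac{2R}{\sqrt N}\Big)e_1+\sum_{i=2}^N(\xi_i-\xi_{i-1})e_i\Big].$$
On the span of the $e_i$, the linear part is $\frac L2(I-T)$ with $T$ orthogonal. Thus $F$ is monotone and $\|F'\|\le L$. Its nearest zero has $\xi_i=R/\sqrt N$ and norm $R$. If $\xi_N=0$, the coefficients in the bracket sum to $-2R/\sqrt N$, so $\|F(x)\|\ge LR/N$.

Consider any deterministic method that uses values of $F$. At its $t$-th query, choose $e_t$ orthogonal to $e_1,\dots,e_{t-1}$ and to the first $t$ queries. The answer then depends only on $e_1,\dots,e_t$, so all answers are consistent with the final operator. Each of the first $N$ queries has $\xi_N=0$, and hence residual at least $LR/N$.

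**Example 5.2.** Let $F=gA$, where $A$ is monotone and has a zero, and $g:H\to(0,\infty)$. If $g$ and $A$ have derivatives that are Lipschitz continuous on bounded sets, Theorem 4.4 applies with $\nu=1$. The factors need not be known, and the bound does not involve $\sup g/\inf g$.

The last example shows that the theorem also covers operators with no such factorization, even near a zero.

**Example 5.3.** In polar coordinates $(\varrho,\theta)$ on $\mathbb R^2$, put
$$F=\varrho^2(\cos\varphi,\sin\varphi),\qquad\varphi=\theta+\frac\pi2-\beta(\theta),\qquad\beta(\theta)=\frac{1-\cos3\theta}6.$$
This operator is positively homogeneous of degree two and smooth away from the origin, so $F'$ is Lipschitz continuous.

Note that $\varphi$ is strictly increasing in $\theta$. Along a line with direction angle $\psi$ that misses the origin, $\varphi-\psi$ either increases within $(-\frac\pi2-\frac13,\frac\pi2)$ or decreases within $(\frac\pi2-\frac13,\frac{3\pi}2)$. In both cases, once the component of $F$ along the line is nonnegative, it remains so. The same holds on lines through the origin, because $\langle F(x),x\rangle=\varrho^3\sin\beta(\theta)\ge0$. Hence $F$ is pseudo-monotone.

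Suppose that $gF$ is monotone near $0$ for some positive function $g$. Take $p_0,p_1,p_2$ of equal small norm at the angles $0,2\pi/3,4\pi/3$. Then $(gF)(p_i)=c_iJp_i$ with $c_i>0$, where $J$ is the rotation by $\pi/2$. Monotonicity on the three pairs gives $c_0\le c_1\le c_2\le c_0$. So the monotone operator $A=gF-c_0J$ vanishes at each $p_i$. For $x$ in the interior of their triangle, the inequalities $\langle A(x),x-p_i\rangle\ge0$ force $A(x)=0$. This is impossible, since $\langle F(x),x\rangle>0$ off the three rays.

## 6. Conclusions

We have shown that, for pseudo-monotone operators on a Hilbert space with a zero and a Lipschitz continuous derivative, the deterministic evaluation complexity of reaching $\|F(x)\|\le\varepsilon$ has the same order $1/\varepsilon$ as in the monotone case. One algorithm attains this order without derivatives or problem constants, and it converges strongly to the nearest zero unless it stops at a zero.

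The absolute constants in our analysis are very large, and we make no claim about practical efficiency. We do not know whether the last term of (4.13) is optimal in $K$ and $D$, or in $\varepsilon$ when $\nu<1$. The proof of Lemma 4.1 moves chords freely in $H$, so variational inequalities with constraints are not covered.

## References

[1] A. Agafonov, P. Ostroukhov, R. Mozhaev, K. Yakovlev, E. Gorbunov, M. Takáč, A. Gasnikov, D. Kamzolov, Exploring Jacobian inexactness in second-order methods for variational inequalities: lower bounds, optimal algorithms and quasi-Newton approximations, arXiv:2405.15990.

[2] Z. Allen-Zhu, How to make the gradients small stochastically: even faster convex and nonconvex SGD, NeurIPS, 2018.

[3] Y. Carmon, J.C. Duchi, O. Hinder, A. Sidford, "Convex until proven guilty": dimension-free acceleration of gradient descent on non-convex functions, ICML, 2017.

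[4] L. Chen, L. Luo, Near-optimal algorithms for making the gradient small in stochastic minimax optimization, J. Mach. Learn. Res. 25 (2024).

[5] C.D. Dang, G. Lan, On the convergence properties of non-Euclidean extragradient methods for variational inequalities with generalized monotone operators, Comput. Optim. Appl. 60 (2015) 277–310.

[6] J. Diakonikolas, Halpern iteration for near-optimal and parameter-free monotone inclusion and strong solutions to variational inequalities, COLT, 2020.

[7] B. Djafari Rouhani, V. Mohebbi, A note on the approximation of zeros of pseudo-monotone operators, Commun. Optim. Theory 2024 (2024) 18.

[8] G. Glaeser, Racine carrée d'une fonction différentiable, Ann. Inst. Fourier 13 (1963) 203–210.

[9] R. Jiang, T. Yoon, Anchored extra-proximal methods: optimal higher-order methods for monotone inclusion problems, arXiv:2609.30212.

[10] S. Karamardian, Complementarity problems over cones with monotone and pseudomonotone maps, J. Optim. Theory Appl. 18 (1976) 445–454.

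[11] S. Karamardian, S. Schaible, J.-P. Crouzeix, Characterizations of generalized monotone maps, J. Optim. Theory Appl. 76 (1993) 399–413.

[12] G.M. Korpelevich, The extragradient method for finding saddle points and other problems, Ekonom. Mat. Metody 12 (1976) 747–756.

[13] S. Lee, D. Kim, Fast extra gradient methods for smooth structured nonconvex-nonconcave minimax problems, NeurIPS, 2021.

[14] T. Lin, M.I. Jordan, Perseus: a simple and optimal high-order method for variational inequalities, arXiv:2205.03202.

[15] Yu. Malitsky, Projected reflected gradient methods for monotone variational inequalities, SIAM J. Optim. 25 (2015) 502–520.

[16] J. Park, E.K. Ryu, Exact optimal accelerated complexity for fixed-point iterations, ICML, 2022.

[17] M.V. Solodov, B.F. Svaiter, Forcing strong convergence of proximal point iterations in a Hilbert space, Math. Program. 87 (2000) 189–202.

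[18] W. Takahashi, Y. Takeuchi, R. Kubota, Strong convergence theorems by hybrid methods for families of nonexpansive mappings in Hilbert spaces, J. Math. Anal. Appl. 341 (2008) 276–286.

[19] T. Yoon, E.K. Ryu, Accelerated algorithms for smooth convex-concave minimax problems with $O(1/k^2)$ rate on squared gradient norm, ICML, 2021.
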